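# DIAGONALIZATION STRATEGIES FOR ALGORITHMS WITH AN UNKNOWN RATE OF LINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal diagonalization strategies of He and Polak are computed from the rate constant $\theta$ of the underlying algorithm. We determine what it costs a deterministic strategy, in the worst case, not to know $\theta$. In their model (discretization error $K/q$, work $q^\beta$ per iteration, linear convergence in cost), a strategy which knows $\theta$ needs work of order $W=\varepsilon^{-\beta}/(1-\theta)$ to reduce the cost-error from $K$ to $\varepsilon K$.

We give a closed-loop strategy which needs only $O(W)$ work and is told neither $\theta$, $K$ nor $\varepsilon$. It returns to coarse discretizations, and this is unavoidable. For strategies which never coarsen, the least overhead factor is of order $\ln\ln W$ when $\varepsilon$ is given. When it is not, an overhead $\rho(W)$ satisfying mild regularity conditions is attainable if and only if $\rho(\rho(W))$ is at least of order $\ln W$. The threshold is therefore the half-iterate of the logarithm.

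For smooth, strongly convex semi-infinite minimax problems in Hilbert space, the same threshold governs all deterministic first order methods which sweep uniform grids and never coarsen, up to a factor $\ln\rho(W)$ in the necessary condition.

## KEY WORDS

diagonalization, adaptive precision, semi-infinite minimax problems, parameter-free algorithms, half-exponential functions.

## 1. INTRODUCTION

Design specifications imposed over an interval of times or frequencies lead to problems such as

$$\min_x\ \max_{\eta\in[0,1]}\phi(x,\eta).\tag{1.1}$$

A diagonalization method replaces the interval by a grid, performs some iterations of a minimax algorithm, refines the grid, and continues. The refinements may be scheduled in advance (open-loop), or triggered by observed progress (closed-loop), as in [Kle.1].

He and Polak [He.1] computed schedules of least work for an algorithm which converges linearly with rate constant $\theta$. Since $\theta$ is seldom available, they estimated it during the run and assessed the result by experiment. We ask whether a strategy can be *guaranteed* to do as well without $\theta$, and whether it can do so while only refining the grid.

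The difficulty is that a small cost reduction may signal either convergence or the entrance to a long, shallow valley. Watching $n$ rapidly converging iterations excludes only valleys which take about $\exp(n)$ iterations to cross. A longer valley may appear later, and it must then be crossed on the current grid. Our results are as follows, with $W$ the order of the work needed when $\theta$ is known.

| Deterministic strategy, not told $\theta$ | Overhead factor |
|---|---|
| Never coarsens, told its work budget | bounded |
| May coarsen, told neither budget nor accuracy | bounded |
| The same, but open-loop | at least of order $\ln W$ |
| Never coarsens, told the accuracy | of order $\ln\ln W$ |
| Never coarsens, told neither | a regular $\rho(W)$ is attainable iff $\rho(\rho(W))\ge c\ln W$ |

Later work on precision schedules includes [Pol.1], which also relies on estimated parameters, and [Roy.1], which finds the best asymptotic exponents for (1.1). The closest guarantees we know are in [Wei.1] and [Gan.1]. The first attains work of order $\varepsilon^{-\beta}$ with a schedule computed from the contraction factor. The second obtains optimal rates for adaptive finite elements with a closed-loop test, whose parameter must be small in terms of the contraction factor. The methods of [Van.1], [Ard.1] and [Pai.1] also use convergence or curvature constants as data. We seek bounds which are uniform in the unknown $\theta$, in the spirit of the "price of adaptivity" of [Car.1]. We know of no earlier analysis of the cost of never coarsening.

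Section 2 states the problem and a master algorithm. Section 3 obtains bounded overhead, and Section 4 treats strategies which never coarsen. Section 5 considers arbitrary first order methods for (1.1). The examples behind the lower bounds are in the Appendix.

## 2. A DIAGONALIZATION PROBLEM WITH UNKNOWN RATE

A *problem* consists of a cost $\psi:\mathbb R^n\to\mathbb R$, approximations $\psi_q$ and iteration maps $A_q$ for $q\ge1$, and a point $x_0$. All costs are bounded below. We write $e\triangleq\psi-\inf\psi$ and $e_q\triangleq\psi_q-\inf\psi_q$. The assumptions are those of [He.1], with monomial work and a normalized initial error.

**Assumption 2.1.** For some $K>0$, $e(x_0)\le K$ and $|\psi(x)-\psi_q(x)|\le K/q$ for all $x,q$. ■

**Assumption 2.2.** For some *time constant* $\tau\ge1$, and $\theta\triangleq1-1/\tau$, we have $e_q(A_qx)\le\theta e_q(x)$ for all $x,q$. ■

**Assumption 2.3.** An application of $A_q$ requires work $q^\beta$, where $\beta>0$ is known. ■

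**Definition 2.1.** A *strategy* is a deterministic rule which, for $t=1,2,\dots$, selects $q_t\ge1$ and $x\in\{x_0,\dots,x_{t-1}\}$, and computes $x_t=A_{q_t}x$. It observes $x_t$ and the germs of $\psi_{q_t}$ at $x$ and $x_t$, and may use all past observations. It is *open-loop* if the $q_t$ are fixed in advance. It is *monotone* if $q_1\le q_2\le\cdots$ on every problem. ■

Let $T(\tau,\varepsilon)$ be the supremum, over problems with time constant $\tau$, of the work needed by the strategy to produce a point with $e\le\varepsilon K$. For $\varepsilon\in(0,1)$, let

$$W\triangleq\tau\varepsilon^{-\beta}.\tag{2.1}$$

By Lemma A.1, $T(\tau,\varepsilon)\ge64^{-\beta}W/6$ whenever $\tau\ge4$ and $\varepsilon\le1/64$, even for a strategy designed for this $\tau$ and $\varepsilon$.

**Definition 2.2.** Let $\rho:[1,\infty)\to[1,\infty)$ be nondecreasing. A strategy has *overhead* $\rho$ if, for some $C\ge1$,

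$$T(\tau,\varepsilon)\le CW\rho(W)\qquad\text{for all }\tau\ge1,\ \varepsilon\in(0,1).\tag{2.2}$$

If a different strategy may be used for each $\varepsilon$, we say that the strategy is *told* $\varepsilon$. Otherwise it is an *anytime* strategy. ■

Implied constants never depend on $\tau$, $\varepsilon$, $K$ or the problem. We write $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$.

The upper bounds come from one algorithm. Its test compares the latest cost reduction with the total reduction in the current stage. A similar test is used to truncate Newton iterations in [Nas.1].

**Algorithm 2.1.**

*Data:* $x_0$, and $M_0,M_1,\ldots\in(0,\infty]$.

*Step 0:* Set $\ell=0$ and $z_0=x_0$.

*Step 1 (stage $\ell$):* Set $q=2^\ell$. Compute $z_j=A_qz_{j-1}$ for $j=1,2,\dots$, up to the first index $j=n$ for which

$$M_\ell\,[\psi_q(z_{j-1})-\psi_q(z_j)]\le\psi_q(z_0)-\psi_q(z_j).\tag{2.3}$$

If $M_\ell=\infty$, remain in this stage.

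*Step 2:* Replace $z_0$ by $z_n$ and $\ell$ by $\ell+1$, and go to Step 1. ■

**Lemma 2.1.** A stage with $M_\ell=M<\infty$ terminates, and

$$e_q(z_n)\le\min\{1,\tau/M\}\,e_q(z_0),\tag{2.4a}$$

$$n\le\tau\,[4+\ln_+(M/\tau)].\tag{2.4b}$$

*Proof:* Let $E=e_q(z_0)$ and $d_j=e_q(z_{j-1})-e_q(z_j)$. If $E=0$, then $n=1$, so suppose that $E>0$.

Let $\lambda=\max\{1,M/\tau\}$ and $m=\lceil\tau\ln(2\lambda)\rceil$. If the stage lasts beyond $m$, then $e_q(z_m)\le E/(2\lambda)\le E/2$. Each $j>m$ at which (2.3) fails therefore has $d_j>E/(2M)$. These $d_j$ sum to at most $E/(2\lambda)$, so there are at most $M/\lambda\le\tau$ of them. Hence $n\le m+\tau+1$, which gives (2.4b).

By Assumption 2.2 and (2.3), $e_q(z_n)\le e_q(z_{n-1})\le\tau d_n\le\tau E/M$. Since also $e_q(z_n)\le E$, (2.4a) follows. ■

Let $r_\ell$ be the value of $e$ at the end of stage $\ell$, and let $r_{-1}=e(x_0)$. The first estimate below is that of [He.1, Lemma 2.2].

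**Lemma 2.2.** (i) Suppose that an iterate $z$ of stage $\ell$ satisfies $e_q(z)\le\gamma e_q(z_0)$, with $\gamma\le1$. Then $e(z)\le\gamma r_{\ell-1}+4K2^{-\ell}$, and all later iterates satisfy $e\le\gamma r_{\ell-1}+8K2^{-\ell}$. In particular, $e\le9K$ throughout the run.

(ii) If $4\tau\le M_i<\infty$ for all $i\le\ell$, then $e\le12K2^{-\ell}$ from the end of stage $\ell$ onward.

*Proof:* (i) Since $|e-e_q|\le2K/q$, we have $e(z)\le\gamma(r_{\ell-1}+2K/q)+2K/q$. The same bound holds for the rest of the stage. Taking $\gamma=1$ shows that each later stage $i$ adds at most $4K2^{-i}$.

(ii) By (2.4a) and (i), $r_i\le r_{i-1}/4+4K2^{-i}$ for $i\le\ell$. Induction gives $r_\ell\le8K2^{-\ell}$. The later stages add at most $4K2^{-\ell}$ in total. ■

## 3. STRATEGIES WITH BOUNDED OVERHEAD

Suppose that a work budget $B$ is given. We leave a stage when the whole budget, spent at the present rate of progress, would gain no more than the stage has already gained.

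**Algorithm 3.1.**

*Data:* $x_0$, $B\ge1$.

*Step 1:* Run Algorithm 2.1 with $M_\ell=B2^{-\beta\ell}$.

*Step 2:* When the next iteration would take the work above $B$, return the current iterate. ■

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold. There is a constant $C_\beta\ge1$, depending only on $\beta$, such that Algorithm 3.1 returns a point with $e\le\varepsilon K$ whenever $B\ge C_\beta W$.

*Proof:* Choose $b\ge4$ so large that

$$\sum_{i=0}^\infty\frac{4+\ln(b'2^{\beta i})}{b'2^{\beta i}}\le1\qquad\text{for all }b'\ge b,\tag{3.1}$$

and let $C_\beta=24^\beta b$. Let $L$ be the least integer with $2^L\ge12/\varepsilon$. Then $b'\triangleq B/(\tau2^{\beta L})\ge b$, and $M_{L-i}/\tau=b'2^{\beta i}$.

By (2.4b), stage $L-i$ requires work at most $B$ times the $i$-th term of (3.1). Thus stages $0,\dots,L$ are completed. Each of them has $M_\ell\ge4\tau$, and Lemma 2.2(ii) applies. ■

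Doubling the budget, as in [Rus.1], removes the need to know $B$.

**Corollary 3.1.** Run Algorithm 3.1 from $x_0$ with $B=1,2,4,\dots$. This anytime strategy satisfies $T(\tau,\varepsilon)\le4C_\beta W$. Once that much work has been done, the most recently returned point always satisfies $e\le\varepsilon K$.

*Proof:* The first budget which is at least $C_\beta W$ is less than $2C_\beta W$. It exceeds the sum of its predecessors. ■

Feedback is necessary for this result. The following loss is analogous to the one for universal restart schedules in [Lub.1].

**Theorem 3.2.** If an open-loop anytime strategy has overhead $\rho$, then $\liminf_{W\to\infty}\rho(W)/\ln W>0$.

*Proof:* Consider the iterations completed within work $CW\rho(W)$. Let $N_j$ of them have $q_t\ge2^j$. Summing a geometric series for each iteration gives

$$\sum_{j\ge0}2^{\beta j}N_j\le CW\rho(W)/(1-2^{-\beta}).$$

Apply Lemma A.1 with $Q=2^j$ and $\tau=W(64Q)^{-\beta}$. Whenever this $\tau$ is at least 4, we obtain $2^{\beta j}N_j\ge64^{-\beta}W/6$. There are $\beta^{-1}\log_2W-O(1)$ such indices $j$. ■

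## 4. STRATEGIES WHICH NEVER COARSEN

Algorithm 3.1 is monotone, but it is told its budget. Being told the required accuracy, as in [He.1], is strictly less useful.

**Theorem 4.1.** There is a monotone strategy, told $\varepsilon$, with overhead $\ln\ln(16W)$. If any monotone strategy told $\varepsilon$ has overhead $\rho$, then $\liminf_{W\to\infty}\rho(W)/\ln\ln W>0$.

*Proof:* Let $L$ be the least integer with $2^L\ge16/\varepsilon$. Use Algorithm 2.1 with $M_L=\infty$ and $M_{L-i}=\exp(2^{\beta i/2})$ for $1\le i\le L$. By (2.4b), the stages before $L$ require work at most

$$\tau2^{\beta L}\sum_{i\ge1}2^{-\beta i}(4+2^{\beta i/2})=O(W).$$

Let $k$ be the least positive integer with $2^{\beta k/2}\ge\ln(4\tau)$, so that $k=O(\ln\ln(16W))$. Then

$$r_{L-1}\le12K2^{k-L}\le2^k\varepsilon K,$$

by Lemma 2.2(ii) if $k\le L$, and by $r_{L-1}\le9K$ otherwise. After $\lceil\tau(k+1)\rceil$ iterations of stage $L$, Lemma 2.2(i) applies with $\gamma=2^{-k-1}$ and gives $e\le\varepsilon K$. The total work is $O(kW)$.

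For the converse, take $W$ large and suppose that $\rho(W)\le\ln\ln W$, since otherwise there is nothing to prove. Set

$$\varepsilon=(\ln W)^{-1/(3\beta)},\qquad\tau=W\varepsilon^\beta,\qquad Q=1/(64\varepsilon).$$

The strategy used for this $\varepsilon$ has $T(4,\varepsilon)\le4C\varepsilon^{-\beta}\rho(W)\le N\triangleq(\ln W)^{1/2}$. By Lemma A.2, on the problem $\mathbf P_0$ of the Appendix it makes at most $N$ iterations with $q_t<Q$. For large $W$ we have $\tau\ge64Q^24^N$. Lemma A.3 then gives

$$CW\rho(W)\ge\tfrac14\,64^{-\beta}\,W\ln(1/(2\varepsilon)),$$

and the logarithm is of order $\ln\ln W$. ■

We now turn to monotone anytime strategies. The adaptive precision method of [Kle.1], as stated in [He.1, Algorithm 5.2], is one of these.

**Definition 4.1.** A nondecreasing function $\rho$ on $[1,\infty)$ is *regular* if $\rho(W)\ge\max\{1,\ln W\}$ and $\rho(2W)=O(\rho(W))$. ■

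**Theorem 4.2.** Let $\rho$ be regular. A monotone anytime strategy with overhead $\rho$ exists if and only if

$$\liminf_{W\to\infty}\frac{\rho(\rho(W))}{\ln W}>0.\tag{4.1}$$

*Proof:* (i) *Sufficiency.* Choose $c>0$ such that $\rho(\rho(V))\ge c\ln V$ for all $V\ge1$. Use Algorithm 2.1 with

$$M_\ell=\exp[a\rho(2^{\beta\ell})],\qquad a=\max\{5,1/\beta\}/c.\tag{4.2}$$

Given $\tau$ and $\varepsilon$, let $L$ be the least integer with $2^L\ge16/\varepsilon$. Say that a stage $\ell\ge L$ *succeeds* when it reaches a point with $e_q\le(\varepsilon/18)e_q(z_0)$. By Lemma 2.2(i), this point and all later ones have $e\le\varepsilon K$.

Let $L'$ be the least $\ell\ge L$ with $2^{\beta\ell}\ge\rho(2W)$. Then

$$M_{L'}\ge\exp[a\rho(\rho(2W))]\ge(2W)^{ac}\ge18\tau/\varepsilon.$$

By (2.4a), success occurs no later than the end of stage $L'$.

By (2.4b) and regularity, stages $0,\dots,L$ require work at most

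$$\tau\sum_{\ell\le L}2^{\beta\ell}[4+a\rho(2^{\beta\ell})]=O(W\rho(W)).$$

By Assumption 2.2, each later stage either ends or succeeds within $\lceil\tau\ln(18/\varepsilon)\rceil=O(W)$ iterations. If $L'>L$, then $2^{\beta L'}<2^\beta\rho(2W)$. The remaining work up to the first success is therefore $O(W)\sum_{L<\ell\le L'}2^{\beta\ell}=O(W\rho(W))$.

(ii) *Necessity.* Run the strategy on $\mathbf P_0$. By Lemma A.2, $q_t\to\infty$. The iterations with parameter in $(q/2,q]$ precede the first one with parameter at least $2q$. By the same lemma, their number is at most

$$(2/q)^\beta\,T(4,1/(128q))\le C_1\rho(q^\beta).\tag{4.3}$$

Thus Lemma A.3 applies for every $Q\ge1$, with $N=C_1\rho(Q^\beta)$. It yields

$$T(\tau,1/4)\ge\tau Q^\beta/6\qquad\text{whenever }\tau\ge64Q^24^N.\tag{4.4}$$

For large $W$, take $\tau=4^{-\beta}W$ and $Q^\beta=7C4^\beta\rho(W)$. By (2.2), $T(\tau,1/4)\le\tau Q^\beta/7$. Hence $\tau<64Q^24^N$. Taking logarithms and using regularity, we obtain

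$$\ln W=O\big(1+\ln\rho(W)+\rho(\rho(W))\big)=O(\rho(\rho(W))).\qquad■$$

**Remark 4.1.** Condition (4.1) excludes every power of $\ln W$, and even $\exp((\ln\ln W)^p)$ for every $p$. It permits $\exp((\ln W)^p)$ for every $p\in(0,1)$.

The boundary is attained. Kneser [Kne.1] constructed an increasing analytic function $h$ with $h\circ h=\exp$. For large $W$, its inverse $\rho$ satisfies

$$\rho(\rho(W))=\ln W,\qquad\ln W<\rho(W)<W,\qquad\ln\rho(W)=\rho(\ln W).$$

Differentiating the last identity gives $\rho'(W)\le\rho'(\ln W)$, so $\rho'$ is bounded. The same identity then gives $\rho(2W)=O(\rho(W))$. After modification on a bounded interval, $\rho$ is therefore regular and attainable.

No regular $\tilde\rho=o(\rho)$ is attainable, because eventually $\tilde\rho(\tilde\rho(W))\le\tilde\rho(\rho(W))=o(\ln W)$. ■

Insisting on optimality for well-conditioned problems is far more expensive.

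**Corollary 4.1.** If a monotone anytime strategy has $T(4,\varepsilon)=O(\varepsilon^{-\beta})$, then $T(\tau,1/4)\ge c\,\tau^{1+\beta/2}$ for some $c>0$ and all large $\tau$.

*Proof:* The left side of (4.3) is now bounded by a constant $N$. Take $Q=2^{-N}\sqrt\tau/8$ in (4.4). ■

## 5. FIRST ORDER METHODS FOR SEMI-INFINITE MINIMAX PROBLEMS

We now show that the obstruction persists when no iteration map is prescribed. Consider (1.1) with $x$ in the Hilbert space $\ell_2$ and $x_0=0$. Let $\psi$ be the maximum over $[0,1]$. For integers $q\ge1$, let $\psi_q$ be the maximum over $\{0,1/q,\dots,1\}$.

**Assumption 5.1.** Each $\phi(\cdot,\eta)$ has a 1-Lipschitz gradient and is strongly convex with modulus $\tau^{-2}$. Each $\phi(x,\cdot)$ is $K$-Lipschitz, and $e(0)\le K$. ■

A *sweep* at $(x,q)$ returns $\phi$ and $\nabla_x\phi$ at all the grid points, and requires work $q^\beta$. A *method* selects each sweep $(x_t,q_t)$ by an arbitrary deterministic rule from the earlier answers. It is not told $\tau$ or $K$.

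Now $T(\tau,\varepsilon)$ is the worst-case work, under Assumption 5.1, up to and including the first sweep at a point with $e\le\varepsilon K$. The other definitions are unchanged. Note that $\tau$ is the square root of the condition number, so that $W$ corresponds to an accelerated algorithm.

**Lemma 5.1.** Under Assumption 5.1, Step 1 of Algorithm 2.1 can be replaced by a descent procedure for $\psi_q$ which does not use $\tau$, satisfies (2.4a), and needs $O(\tau[1+\ln_+(M/\tau)])$ sweeps.

*Proof:* We use the following result [Nes.1, Section 2.3]. Let $f$ be the maximum of finitely many $\mu$-strongly convex functions with $\Lambda$-Lipschitz gradients. Then $k$ iterations of Nesterov's method, each evaluating all the functions and gradients once, multiply $f-\min f$ by at most $2(1-\sqrt{\mu/\Lambda})^k$. Its proof holds in any Hilbert space.

For an integer $\sigma\ge1$, let $A_q^\sigma x$ be the result of $2\sigma$ such iterations, started at $x$, on

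$$f(y)=\psi_q(y)+\|y-x\|^2/(2\sigma^2),$$

with $\mu=\sigma^{-2}$ and $\Lambda=2$. This inexact proximal step at least halves $f-\min f$. With a final sweep to evaluate $\psi_q$, it needs $O(\sigma)$ sweeps.

Let $\hat x$ minimize $\psi_q$, and let $s=\sigma^2/(\sigma^2+\tau^2)$. Strong convexity gives $f(x+s(\hat x-x))\le\psi_q(x)-se_q(x)$. Hence $A_q^\sigma$ satisfies Assumption 2.2 with time constant $2/s=2(1+\tau^2/\sigma^2)$.

For $\sigma=1,2,4,\dots$, run Step 1 from the current point with the map $A_q^\sigma$ and the parameter $M'=10(M/\sigma)^2$. Abandon the attempt after $\lceil16+4\ln_+M'\rceil$ iterations. Stop as soon as an attempt passes the test (2.3).

If $\sigma\ge\tau$, the time constant is at most 4, and the attempt passes by (2.4b). Thus the last $\sigma$ is below $2\tau$, and summing over $\sigma$ gives the bound on sweeps. By (2.4a), the last attempt multiplies $e_q$ by at most

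$$\min\{1,\ 2(\sigma^2+\tau^2)/(10M^2)\}\le\min\{1,\tau/M\}.\qquad■$$

**Theorem 5.1.** Consider deterministic anytime methods under Assumption 5.1, and let $\rho$ be regular.

(i) There is a method with $T(\tau,\varepsilon)=O(W)$.

(ii) If (4.1) holds, there is a monotone method with overhead $\rho$.

(iii) If a monotone method has overhead $\rho$, then

$$\liminf_{W\to\infty}\frac{\rho(\rho(W))\ln\rho(W)}{\ln W}>0.\tag{5.1}$$

In particular, no monotone method has polylogarithmic overhead.

*Proof:* (i) Use Lemma 5.1 in Algorithm 3.1, and double the budget. Lemma 2.2 is unaffected. In Theorem 3.1, only the constant $b$ changes.

(ii) Use Lemma 5.1 with the parameters (4.2). The proof of Theorem 4.2 needs one further property: each stage $\ell\ge L$ must end, or produce a point with $e\le\varepsilon K$, within $O(W)$ sweeps.

To secure this, alternate the sweeps of each stage with those of an auxiliary sequence, started at $z_0$ and discarded when the stage ends. This sequence applies $A_q^\sigma$ exactly $\lceil3/\beta\rceil$ times for each of $\sigma=1,2,4,\dots$. Each value $\sigma\ge\tau$ multiplies $e_q$ by at most $(3/4)^{3/\beta}\le2^{-1/\beta}$. The factor $\varepsilon/18$ is therefore reached in $O(\tau\varepsilon^{-\beta})$ sweeps, and the first estimate of Lemma 2.2(i) applies.

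(iii) For large $W$, take $\tau=65^{-\beta}W$ and $Q^\beta=9C65^\beta\rho(W)$. Then $T(\tau,1/65)\le\tau Q^\beta/9$. By Lemma A.4, $\tau<4^k$, where $k=O(\rho(Q^\beta)\ln(2Q))$. Taking logarithms and using regularity gives (5.1). ■

## 6. CONCLUSION

A diagonalization strategy can do without the rate constant, at the cost of a factor depending only on $\beta$, provided that it uses feedback and either knows its budget or may return to coarse grids. Progressive refinement alone costs a factor of order $\ln\ln W$ when the accuracy is prescribed, and a half-iterated logarithm when it is not.

These results bound the work needed to reach an accuracy; they do not provide a test certifying that it has been reached. The lower bounds concern deterministic rules with no prior bound on the conditioning or on the distance to a solution. We have not treated randomized rules, nor closed the gap between (4.1) and (5.1) for general first order methods.

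## 7. APPENDIX: TECHNICAL RESULTS

The first three lemmas use gradient descent on the real line. Let $F$ and $F_q$ be continuous, piecewise linear functions with slopes in $[1/\tau,1]$, and set

$$\psi(x)=\int_1^xF,\qquad\psi_q(x)=\int_1^xF_q,\qquad A_qx=x-F_q(x).$$

Then $F^2/2\le e\le\tau F^2/2$, and likewise for $F_q$ and $e_q$. An iteration reduces $\psi_q$ by at least $F_q^2/2$, so Assumption 2.2 holds. Assumption 2.1 holds with $K=1$ if $e(x_0)\le1$ and $\int_{\mathbb R}|F-F_q|\le1/q$.

**Lemma A.1.** For $\tau\ge4$ and $Q\ge1$, there is a problem with time constant $\tau$ and $K=1$ on which every strategy needs at least $\tau/6$ iterations with $q_t\ge Q$ to obtain $e\le1/(64Q)$.

*Proof:* Let $h=\sqrt{\tau/Q}$, $x_0=0$ and $F(x)=[2x+(h-|x|)_+]/\tau$. Let $F_q=F$ for $q\ge Q$. For $q<Q$, let $F_q(x)=2x/\tau$, so that $\int|F-F_q|=1/Q$.

The iterates remain in $[-h/3,0]$. There $e=3u^2/(2\tau)$, with $u=x+h/3$, and $e(0)=1/(6Q)$. An iteration with $q<Q$ does not decrease $u$, and one with $q\ge Q$ multiplies it by $1-3/\tau$. Fewer than $\tau/6$ of the latter cannot halve $u$, and so leave $e\ge1/(24Q)$. ■

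**Definition A.1.** Let $\chi(x)=(1-\operatorname{dist}(x,[0,1]))_+$ and $a_q=1/(2q)$. The problem $\mathbf P_0$ is given by $x_0=1$ and

$$F(x)=x/2,\qquad F_q(x)=[x-a_q\chi(x)]/2.$$

It has time constant 4, and $\int|F-F_q|=1/(2q)$. Its iterates remain in $(0,1]$, where $A_qx=(x+a_q)/2$. ■

The next lemma hides a small tilt from the coarse levels. This is a standard device; see, e.g., [Pai.1].

**Lemma A.2.** For any strategy and $Q\ge1$, the work done on $\mathbf P_0$ before the first iteration with $q_t\ge Q$ is at most $T(4,1/(64Q))$. If this bound is finite, such an iteration occurs.

*Proof:* In $\mathbf P_0$, replace $F$, and every $F_q$ with $q\ge Q$, by

$$G(x)=x/2+(Q^{-1/2}-|x|)_+/4.$$

The slopes lie in $[1/4,3/4]$, and $e(1)\le2G(1)^2=1/2$. For $q<Q$, we have $\int|G-F_q|\le1/(2q)+1/(4Q)\le1/q$. The new problem thus has $\tau=4$ and $K=1$.

The two runs coincide while $q_t<Q$. Their iterates are positive, so in the new problem they have $e\ge e(0)\ge G(0)^2/2=1/(32Q)$. ■

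**Lemma A.3.** Let $Q\ge1$ and $N\ge0$. Suppose that, on $\mathbf P_0$, a monotone strategy eventually uses $q_t\ge Q$, and makes at most $N$ iterations with parameter in $(q/2,q]$ for each $q\in[1,Q)$. Then, for $\tau\ge64Q^24^N$ and $\varepsilon\le1/4$,

$$T(\tau,\varepsilon)\ge\tfrac14\,\tau Q^\beta\ln(1/(2\varepsilon)).\tag{A.1}$$

*Proof:* Let $R=\sqrt\tau$, and modify $\mathbf P_0$ by setting

$$\tilde F(x)=\max\{F(x),(x+R)/\tau\},\qquad\tilde F_q(x)=\max\{F_q(x),(x+R)/\tau\}.$$

The slopes lie in $[1/\tau,1]$, and $|\tilde F-\tilde F_q|\le|F-F_q|$. On $[-R,0]$, all these functions equal $(x+R)/\tau$. Hence the minimizer is $-R$, $e(0)=1/2$ and $e(1)\le1$. The new problem has time constant $\tau$ and $K=1$.

We claim that the two runs coincide while $q_t<Q$. Take the $q_t$ from the run on $\mathbf P_0$, and set $q_0=1/2$, $y_0=1$ and $y_t=(y_{t-1}+a_{q_t})/2$. By monotonicity and induction, $a_{q_t}\le y_t\le y_{t-1}$, and $x_0,\dots,x_t\ge y_t$.

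Fix $t\ge1$ with $q_t<Q$, and let $s\ge0$ be the last index with $q_s\le q_t/2$. Then $t-s\le N$ and $y_s\ge2a_{q_t}$. For $s<i\le t$, we have $y_i-a_{q_t}\ge(y_{i-1}-a_{q_t})/2$. Therefore

$$F_{q_t}(y_t)\ge\frac{2^{-N}a_{q_t}}2>\frac{2^{-N}}{4Q}\ge\frac2R\ge\frac{y_t+R}\tau.$$

Since $F_{q_t}(x)-(x+R)/\tau$ is increasing, $\tilde F_{q_t}=F_{q_t}$ on a neighborhood of $[y_t,\infty)$. This set contains 1, so the costs agree there too. The claim follows by induction on $t$.

In the new problem, put $u(x)=\min\{x+R,R\}$ for $x>-R$. Then $e\ge u^2/(2\tau)$. Moreover, $u(A_qx)\ge\theta u(x)$. This is an equality for $x\le0$. For $x>0$, it follows from $x-F_q(x)>0$ and

$$A_qx=\min\{x-F_q(x),\ \theta(x+R)-R\}.$$

All points produced while $q_t<Q$ have $u=R$. After $j$ further iterations, every point therefore has $e\ge\theta^{2j}/2\ge\exp(-4j/\tau)/2$. Each of these iterations requires work at least $Q^\beta$, which proves (A.1). ■

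The last lemma adapts the tridiagonal quadratic and the resisting oracle of [Nem.1, Nes.1].

**Lemma A.4.** In the setting of Section 5, suppose that a monotone anytime method has regular overhead $\rho$. For each $Q\ge1$, there is an integer $k=O(\rho(Q^\beta)\ln(2Q))$ such that $T(\tau,1/65)\ge\tau Q^\beta/8$ for all $\tau\ge\max\{4,4^k\}$.

*Proof:* Let $v_1,v_2,\dots$ be orthonormal, let $y_i=\langle v_i,x\rangle$, and let $b_i\ge1/2$ with $\sup b_i<1$. Define

$$f(x)=\frac18\Big[\sum_i(y_i-b_iy_{i+1})^2-2y_1+\|x\|^2-\sum_iy_i^2\Big].$$

The spectrum of its Hessian lies in $[(1-\sup b_i)^2/4,\,1]$. With $p_i=b_1\cdots b_{i-1}$, we have $y_1=\sum_ip_i(y_i-b_iy_{i+1})$. Completing squares gives $f(0)-\min f=\frac18\sum_ip_i^2$, and

$$f(x)-\min f\ge\frac18\sum_{i\ge t}p_i^2\qquad\text{if }y_i=0\text{ for all }i\ge t.\tag{A.2}$$

At such a point, $f$ and $\nabla f$ depend only on $v_1,\dots,v_t$ and $b_1,\dots,b_{t-1}$. We may therefore run the method on $\phi(x,\eta)=f(x)$ while choosing $v_t$, once $x_t$ is known, orthogonal to $x_1,\dots,x_t$ and to the earlier $v_i$. Then (A.2) applies to $x_t$.

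(a) First take all $b_i=1/2$. Let $S\ge1$, and suppose that the first $t$ sweeps have $q<S$. Choose $v,v_{t+1},v_{t+2},\dots$ orthonormal and orthogonal to $x_1,\dots,x_t,v_1,\dots,v_t$. Set

$$\phi(x,\eta)=f(x)+\tfrac18\big(\min\{\eta,S^{-1}-\eta\}\big)_+\big[1+\sin(\sqrt S\langle v,x\rangle)\big].$$

The added term vanishes on every grid with $q<S$. Its curvature is at most $1/16$ in magnitude and acts only along $v$, where $f$ has curvature $1/4$. Also $e(0)\le1/6+1/8$. Thus Assumption 5.1 holds with $\tau=4$ and $K=1$.

Here $\psi=\phi(\cdot,1/(2S))$, and $\langle\nabla\psi(x_i),v\rangle=1/(16\sqrt S)$ for $i\le t$. Hence $e(x_i)\ge1/(512S)$, and these sweeps require work at most $T(4,1/(1024S))$.

Taking $S=2^j$ shows that the run has $O(\rho(2^{\beta j}))$ sweeps with $q\in[2^{j-1},2^j)$. The number $k$ of its sweeps with $q<Q$ is therefore $O(\rho(Q^\beta)\ln(2Q))$.

(b) Let $m=\lfloor\log_4\tau\rfloor\ge k$. Repeat the run with $\phi=f$, the same $v_1,\dots,v_k$, and

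$$b_i=1/2\quad(i\le m),\qquad b_i=1-2/\tau\quad(i>m).$$

The first $k$ answers are unchanged, so all later sweeps have $q\ge Q$.

Since $\tau/4\le\sum_{j\ge0}(1-2/\tau)^{2j}\le\tau/3$ and $1\le4^{-m}\tau<4$, we have $e(0)\le1/3$. Thus Assumption 5.1 holds with this $\tau$ and $K=1$. With $j=\lfloor\tau/8\rfloor$, (A.2) gives, for all $t\le m+1+j$,

$$e(x_t)\ge\tfrac1{32}(1-2/\tau)^{2j}\ge\tfrac1{64}.$$

At least $\tau/8$ sweeps with $q\ge Q$ are therefore needed to reach $e\le1/65$. ■

## 8. REFERENCES

[Ard.1] A. Ardestani-Jaafari, W. Hare and Z. Huang, "Cost-Aware Iteration Allocation for Sequential Multi-Fidelity First-Order Optimization", arXiv:2610.14295, 2026.

[Car.1] Y. Carmon and O. Hinder, "The Price of Adaptivity in Stochastic Convex Optimization", arXiv:2402.10898, 2024.

[Gan.1] G. Gantner, A. Haberl, D. Praetorius and S. Schimanko, "Rate Optimality of Adaptive Finite Element Methods with Respect to the Overall Computational Costs", arXiv:2003.10785, 2020.

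[He.1] L. He and E. Polak, "Optimal Diagonalization Strategies for the Solution of a Class of Optimal Design Problems", Memorandum UCB/ERL M88/41, University of California, Berkeley, 1988, revised 1989.

[Kle.1] R. Klessig and E. Polak, "An Adaptive Precision Gradient Method for Optimal Control", *SIAM J. Control*, Vol. 11, pp. 80-93, 1973.

[Kne.1] H. Kneser, "Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen", *J. Reine Angew. Math.*, Vol. 187, pp. 56-67, 1950.

[Lub.1] M. Luby, A. Sinclair and D. Zuckerman, "Optimal Speedup of Las Vegas Algorithms", *Inform. Process. Lett.*, Vol. 47, pp. 173-180, 1993.

[Nas.1] S. G. Nash and A. Sofer, "Assessing a Search Direction within a Truncated-Newton Method", *Oper. Res. Lett.*, Vol. 9, pp. 219-221, 1990.

[Nem.1] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

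[Nes.1] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[Pai.1] A. Paing and A. Jacot, "Convex Optimization Is Free When Accuracy Is Expensive", arXiv:2609.35418, 2026.

[Pol.1] E. Polak and J. O. Royset, "Efficient Sample Sizes in Stochastic Nonlinear Programming", *J. Comput. Appl. Math.*, Vol. 217, pp. 301-310, 2008.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *J. Optim. Theory Appl.*, Vol. 155, pp. 855-882, 2012.

[Rus.1] S. J. Russell and S. Zilberstein, "Composing Real-Time Systems", *Proc. 12th IJCAI*, pp. 212-217, 1991.

[Van.1] G. Van Dessel and F. Glineur, "Optimal Inexactness Schedules for Tunable Oracle Based Methods", arXiv:2309.07787, 2023.

[Wei.1] S. Weissmann, A. Wilson and J. Zech, "Multilevel Optimization for Inverse Problems", arXiv:2204.13732, 2022.
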